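\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Which homogeneity assumptions identify causal effects\\ with instrumental variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To learn an average treatment effect from an instrument, analysts often assume that some effect measure does not vary with the unmeasured confounders. Several such homogeneity assumptions are known to work. In this paper we ask for the complete list. We allow the homogeneous quantity to be any smooth function of the latent treatment probabilities and outcome moments, with a discrete instrument and a treatment with $J$ levels. We prove that at least $J-1$ scalar conditions are needed, and we classify, locally and outside a nowhere dense set, all assumptions that succeed with exactly $J-1$. They form two explicit families, one restricting only treatment selection and the other only the outcome means. No minimal assumption mixes the two, and none has curved level sets, however many levels the instrument has. For a binary treatment we obtain a parallel classification for the effect among the treated. When the instrument is also binary, all the formulae for the average effect belong to a one-parameter family containing the Wald estimand, and we determine when the Wald estimand remains valid under adjustment for further covariates.
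\end{abstract}

\section{Introduction}

An instrumental variable (IV) $Z$ gives information about the effect of a treatment $A$ on an outcome $Y$ despite unmeasured confounders $U$. On its own, a valid instrument only bounds the average treatment effect (ATE) and the average treatment effect among the treated (ATT). Point identification takes a further assumption, and the usual choice is a \emph{homogeneity} assumption: some effect measure, computed within levels of $U$, takes the same unknown value at every level.

\citet{levis2024} survey these assumptions and show how many of them lead to one functional, the conditional Wald estimand. For instance, it equals the ATE if the additive effect of $A$ on $Y$ is homogeneous, and also if the additive effect of $Z$ on $A$ is homogeneous \citep{wang2018}. Their catalogue prompts a question: \emph{what else could be on it?} Any function of the treatment probabilities and outcome distributions given $U$ can be declared homogeneous. It could be an odds ratio, a standardized mean difference, or a quantity such as the intention-to-treat effect that involves both stages. An investigator who finds one of these credible needs to know whether it identifies the target.

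In this paper, we answer the question for assumptions that use as few conditions as possible. Our main result, Theorem~\ref{thm:ate}, covers any finite numbers of instrument and treatment levels. With binary $Z$ and $A$, it says roughly that one homogeneous quantity identifies the ATE exactly when it is a \emph{collapsible} measure of the $Z\to A$ effect alone or of the $A\to Y$ effect alone, apart from explicit degenerate cases. Theorem~\ref{thm:att} treats the ATT. We then locate the Wald estimand within the classification. Its two separate justifications turn out to be shared by exactly a one-parameter family of formulae (Proposition~\ref{prop:formula}). The weaker conditions that justify it survive arbitrary further covariate adjustment only when they reduce to homogeneity assumptions (Proposition~\ref{prop:stable}).

\subsection{Related Work}

Sufficient conditions are plentiful. On the outcome side they include additive and multiplicative structural mean models \citep{robins1994,hernan2006}, while difficulties with the logistic scale were established by \citet{robins2004}. On the treatment side, additive homogeneity identifies the ATE \citep{wang2018} and multiplicative homogeneity identifies the ATT \citep{liu2025}. A logistic model identifies a different, ``nudge'' effect \citep{tchetgen2024}. \citet{chen2025} extend the additive model to general instruments and multi-valued treatments. The sufficiency parts of our theorems build on these arguments, and our main contribution is necessity.

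Two kinds of necessity results are closest to ours. The first fixes the formula: the Wald estimand equals the ATE exactly when a certain covariance vanishes \citep{cui2021}. The second fixes a set of compliance types and asks by linear algebra which parameters it identifies \citep{heckman2018,navjeevan2023,goff2024}. In particular, \citet{goff2024} characterizes the selection models that give identification when outcomes are unrestricted. We fix neither the formula nor the set of latent types. That set depends on an unknown parameter, and it may restrict selection and outcomes jointly. The separation of the two stages is a conclusion of our analysis.

\section{Notation and Core Assumptions}

We work within one stratum of the measured covariates $\boldsymbol X$ and suppress it, so all effects below are conditional effects. The instrument takes each value $z\in\{0,\dots,K-1\}$ with positive probability, the treatment takes values $a\in\{0,\dots,J-1\}$, and $J,K\ge2$. The outcome lies in $\mathcal Y\subseteq\R$, and $Y(a)$ denotes a potential outcome. We maintain the latent variable form of the IV assumptions, as in Assumptions 2(c), 2(d) and 3 of \citet{levis2024}.

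\begin{assumption}[Valid Instrument]\label{ass:iv}
$Y=Y(A)$, $Z\indep U$, and $(Z,A)\indep Y(a)\mid U$ for every $a$.
\end{assumption}

Fix functions $\phi=(\phi_1,\dots,\phi_L)$ with $\phi_1(y)=y$ such that $1,\phi_1,\dots,\phi_L$ are linearly independent on $\mathcal Y$. Taking $L=1$ allows assumptions about means. Larger $L$ allows variances or tail probabilities, or the whole distribution when $\mathcal Y$ is finite. We assume $\phi(Y(a))$ is integrable, and define
\[
p_{az}=P[A=a\mid U,Z=z],\qquad m_a=\E\{\phi(Y(a))\mid U\},\qquad y_a=m_{a1}=\E\{Y(a)\mid U\}.
\]
We write $p_a=(p_{az})_z\in\R^K$, and call $T=(p,m)$ the \emph{type} of a subject. Let $\mathcal P$ be the affine space $\{p:\sum_ap_a=\one\}$. The type space $\mathcal T$ is the open subset of $\mathcal P\times\R^{JL}$ on which all $p_{az}>0$ and each $m_a$ is interior to the convex hull of $\phi(\mathcal Y)$. Under Assumption~\ref{ass:iv}, the data reveal
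\begin{equation}\label{eq:obs}
P[A=a\mid Z=z]=\E(p_{az}),\qquad \E\{\phi(Y)1(A=a)\mid Z=z\}=\E(p_{az}m_a),
\end{equation}
and the ATEs are the contrasts $\E(y_a-y_{a'})$. For a binary treatment we write $q=(q_z)_z$ for $p_1$, and put $\widetilde\tau=y_1-y_0$ and $\widetilde\delta=q_1-q_0$.

Now let $h$ be a known $C^1$ map from an open subset of $\mathcal T$ to $\R^r$, whose derivative has rank $r$.

\begin{assumption}[Homogeneity of $h$]\label{ass:h}
$h(T)$ is almost surely equal to an unknown constant.
\end{assumption}

We call $r$ the \emph{number of conditions}. The rank requirement only removes redundant conditions, since any $C^1$ map has locally constant rank on a dense open set. The two assumptions of \citet{wang2018} are $h=\widetilde\tau$ and $h=\widetilde\delta$.

We say that $h$ \emph{identifies} a target on a nonempty open set $\mathcal N\subseteq\mathcal T$ if the target agrees for any two data generating processes that satisfy Assumptions~\ref{ass:iv}--\ref{ass:h}, have $T\in\mathcal N$, and give the same law of $(Z,A,Y)$. It identifies the target \emph{near} a type $t$ if it does so on some neighborhood of $t$.

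\begin{remark}
The local requirement is weak. The analyst is told that every subject's type lies in a neighborhood as small as we please, so that there is very little confounding. This strengthens our negative results. It also takes care of relevance: near a type with $q_0\ne q_1$, the instrument is relevant in every population.
\end{remark}

\section{Identification of Causal Contrasts}\label{sec:id}

An assumption depends on $h$ only through its level sets, so our results describe those sets. We say that $h$ \emph{has a given form near $t$} if, in some neighborhood of $t$, every level set is the intersection of that neighborhood with a set of the given form. The coefficients may vary from one level set to another. All proofs are deferred to the Appendices.

\subsection{Average Treatment Effects}

Consider the \emph{treatment-side} sets
\begin{equation}\label{eq:T}
\{w^\top p_a=d_a\ \text{ for } a=0,\dots,J-1\},\qquad w\in\R^K,\quad\text{all } d_a\ne0,
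\end{equation}
and the \emph{outcome-side} sets
\begin{equation}\label{eq:O}
\{y_a=\kappa_a+\theta_ay_0\ \text{ for } a=1,\dots,J-1\},\qquad\text{all }\theta_a\neq0.
\end{equation}
Both have codimension $J-1$, since $\sum_ap_a=\one$ makes one equation in \eqref{eq:T} redundant.

\begin{theorem}\label{thm:ate}
\textup{(a)} If $h$ identifies all the ATEs on an open set $\mathcal N$, then $r\ge J-1$.

\textup{(b)} If in addition $r=J-1$, then near every type in a dense open subset of $\mathcal N$, either $h$ has form \eqref{eq:T}, or $K\geq J$ and $h$ has form \eqref{eq:O}.

\textup{(c)} Conversely, $h$ identifies all the ATEs near $t$ if it has form \eqref{eq:T} near $t$. The same holds for form \eqref{eq:O}, provided $p_0,\dots,p_{J-1}$ are linearly independent at $t$.
\end{theorem}

When $K\ge J$, the independence condition holds on a dense open set. Thus (b) and (c) match outside a nowhere dense set of types.

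Several consequences are worth noting. First, a richer instrument cannot replace any of the $J-1$ conditions, nor can it rescue a minimal assumption with curved level sets. For example, with binary $A$ and $Y$, homogeneity of the causal odds ratio identifies the ATE on no open set, for any $K$. Second, the conditions cannot be shared between the stages. With three treatments, two conditions on selection can suffice, as can two on outcomes, but one of each never does. Third, outcome moments other than the means play no part in a minimal assumption.

For binary $Z$ and $A$, the level sets are straight lines, in the plane of $(q_0,q_1)$ or in that of $(y_0,y_1)$. The former must avoid the never-taker $(0,0)$ and the always-taker $(1,1)$, and the latter must not be parallel to an axis. Straight contours are the geometric expression of collapsibility \citep{greenland1999,kenah2025}.

\begin{remark}
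Part (b) fails without minimality. Take $J=K=2$ and
\[
h=\big(y_0-(1-q_0)/\widetilde\delta,\ \ y_1-q_0/\widetilde\delta\big)\quad\text{on }\{\widetilde\delta>0\}.
\]
Multiplying by $\widetilde\delta$ and using \eqref{eq:obs} identifies the common value $(\eta_0,\eta_1)$. Moreover $(1-q_0)(y_1-\eta_1)=q_0(y_0-\eta_0)$, so the ATE equals $\eta_1-\eta_0+\E\{(2A-1)(Y-\eta_A)\mid Z=0\}$. Yet each level set projects onto an open set in both planes, so it lies in no set of form \eqref{eq:T} or \eqref{eq:O}.
\end{remark}

\subsection{Effects Among the Treated}

For a binary treatment, the ATT is $\{\E(Y)-\E(y_0)\}/P[A=1]$. Only one counterfactual mean is needed, and both families grow. They become
\begin{align}
&\{w^\top p_0=d_0\},\qquad d_0\ne0,\label{eq:T0}\\
&\{y_0=\kappa+v^\top m_1\},\qquad v\in\R^L.\label{eq:O0}
\end{align}

\begin{theorem}\label{thm:att}
Let $J=2$ and $r=1$. If $h$ identifies the ATT on an open set $\mathcal N$, then it has form \eqref{eq:T0} or form \eqref{eq:O0} near every type in a dense open subset of $\mathcal N$. Conversely, either form identifies the ATT near any type at which $q_z$ is not constant in $z$.
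\end{theorem}

Form \eqref{eq:O0} says that $\E\{Y(0)\mid U\}=\E\{g(Y(1))\mid U\}$ for $g=\kappa+v^\top\phi$. This is a conditional mean version of a counterfactual mapping \citep{vuong2017}. Here $g$ may be nonlinear, whereas the ATE requires it to be affine. Table~\ref{tab} applies the two theorems to some familiar measures.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Homogeneous quantity & Level sets & ATE & ATT\\ \hline
$y_1-y_0$ or $y_1/y_0$ & lines & yes & yes\\
odds ratio or probit difference of $y_1,y_0$ & curved & no & no\\
$q_1-q_0$ & lines & yes & yes\\
$q_1/q_0$ & lines through $(0,0)$ & no & yes\\
$(1-q_1)/(1-q_0)$ & lines through $(1,1)$ & no & no\\
odds ratio or probit difference of $q_1,q_0$ & curved & no & no\\
intention-to-treat effect $\widetilde\delta\,\widetilde\tau$ & involve both stages & no & no\\ \hline
\end{tabular}
\caption{Binary $Z$, $A$ and $Y$. ``Yes'' means identification near every type with $q_0\ne q_1$. ``No'' means identification on no open set.}
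\label{tab}
\end{table}

\section{The Place of the Wald Estimand}\label{sec:wald}

In this section $Z$ and $A$ are binary and $T\in\mathcal T$. We write $\lambda_z=P[A=1\mid Z=z]$ and assume $\delta=\lambda_1-\lambda_0\ne0$.

\subsection{Identification Formulae}

By \eqref{eq:obs}, the weighted means $\bar y_a=\E(\widetilde\delta y_a)/\delta$ are observable, and the Wald estimand is $\Psi=\bar y_1-\bar y_0$. Define also
\[
s_1=\E(Y\mid Z=0,A=1)-\bar y_1,\qquad s_0=\E(Y\mid Z=1,A=0)-\bar y_0 .
\]
Under monotonicity, these compare always-takers and never-takers with compliers. For $\theta\neq0$, let
\[
\Psi_\theta=\Psi+(\theta-1)\{(1-\lambda_1)s_0+\lambda_0s_1/\theta\},\qquad k_\theta=q_0/\theta+1-q_1 .
\]

\begin{proposition}\label{prop:formula}
\textup{(a)} Under Assumption~\ref{ass:iv}, for every $\theta\ne0$,
\[
\E(\widetilde\tau)-\Psi_\theta=\mathrm{Cov}\Big(k_\theta-\frac{\E(k_\theta)}{\delta}\,\widetilde\delta,\ \ y_1-\theta y_0\Big).
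\]

\textup{(b)} Under form \eqref{eq:T} the ATE is $\Psi_\theta$ with $\theta=-d_1/d_0$, and under form \eqref{eq:O} it is $\Psi_\theta$ with $\theta=\theta_1$. Near a type with $q_0\neq q_1$, this $\theta$ is a function of $(\lambda_0,\lambda_1)$ in the first case and of $(\bar y_0,\bar y_1)$ in the second.

\textup{(c)} If a treatment-side and an outcome-side formula agree on an open set of values of $(\lambda_0,\lambda_1,\bar y_0,\bar y_1,s_0,s_1)$, then they use the same locally constant $\theta$ there. If either agrees with $\Psi$ on such a set, then $\theta=1$ there.
\end{proposition}

At $\theta=1$, part (a) is the covariance identity underlying \citet{cui2021}. In general it shows that $\Psi_\theta$ is the ATE whenever
\[
\text{either}\quad y_1-\theta y_0\quad\text{or}\quad k_\theta/\widetilde\delta\quad\text{is homogeneous},
\]
with no need to know which, and with no restriction to a neighborhood. By (c) and Theorem~\ref{thm:ate}, these are the only formulae justified by a single condition on either stage. Likewise, the two assumptions of \citet{wang2018} are the only single conditions that lead to the Wald formula.

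For illustration, take the REFLUX trial of surgery against medication, as summarized by \citet{levis2024}. There $67$ of $178$ patients assigned to surgery did not receive it, and $10$ of $179$ assigned to medication did. Ignoring covariates and sampling error, $\Psi_\theta-\Psi\approx(\theta-1)(0.38\,s_0+0.06\,s_1/\theta)$. A value $\theta=1/2$ would say that surgery halves the differences in mean quality of life between latent patient types. Reporting $\Psi_\theta$ over a range of $\theta$ is therefore a natural sensitivity analysis.

\subsection{Adjusting for Further Covariates}

Two conditions reviewed by \citet{levis2024} are not instances of Assumption~\ref{ass:h}. The covariance condition $\mathrm{Cov}(\widetilde\delta,\widetilde\tau)=0$ is equivalent to $\Psi$ being the ATE. The additive structural mean model, which says that $\E(q_z\widetilde\tau)/\E(q_z)$ is free of $z$, is equivalent to $\Psi$ being the ATT. Those authors recommend adjusting for many covariates to make such conditions more credible. Assumption~\ref{ass:h} is inherited by every subpopulation, so further adjustment of this kind cannot break it. We now ask whether the same is true of these two conditions.

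Let $X'$ be a binary covariate that is independent of all other variables given $U$. Call it \emph{$\epsilon$-weak} if $|P[X'=1\mid U]-1/2|\le\epsilon$. For small $\epsilon$, the instrument remains valid and relevant given $X'$.

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass:iv}, fix any sufficiently small $\epsilon>0$. The Wald estimand given $X'$ equals the ATE given $X'$ for every $\epsilon$-weak $X'$ if and only if $\widetilde\tau$ or $q_1-q_0$ is homogeneous. The same statement holds for the ATT, with $q_1/q_0$ in place of $q_1-q_0$.
\end{proposition}

Thus the extra generality of these two conditions rests on a cancellation, which adjustment for an arbitrarily weak proxy of $U$ can destroy. This includes the case where $\widetilde\delta$ and $\widetilde\tau$ are driven by independent components of $U$.

\section{Discussion}

We have shown that the search for minimal homogeneity assumptions with a discrete instrument ends with two families. Checking a proposed assumption amounts to looking at its level sets. For odds ratios and other curved measures, the analyst must add assumptions, change the target, or report bounds.

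The results have limits. They concern finite instruments and treatments, and types in the interior of the type space, so they do not describe designs with structural zeros such as one-sided noncompliance. Assumptions with more than $J-1$ conditions are not classified. Nor are general restrictions on the distribution of types, such as homogeneous selection bias \citep{tchetgen2013}. Lemma~\ref{lem:rel} below holds for any number of conditions, and may be a starting point for the non-minimal case.

\appendix

\section{Proofs of Results in Section~\ref{sec:id}}

The argument has two steps. Lemma~\ref{lem:rel} shows that identification forces a level set to satisfy many bilinear equations. Lemma~\ref{lem:geo} finds the sets of smallest codimension that can do so.

We use standard facts about real algebraic sets \citep{bochnak1998}. Such a set is a finite union of smooth manifolds and has finitely many irreducible components. Also, the common zeros of polynomials without a common factor have codimension at least two. The last fact and continuity give:
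\begin{equation}\label{eq:gcd}
\parbox{0.8\textwidth}{If polynomials, not all zero, vanish on a $C^1$ hypersurface, then so does their greatest common divisor.}
\end{equation}

A \emph{relation} is a function on $\mathcal P\times\R^{JL}$ of the form
\[
R(p,m)=\sum_ac_ay_a+\sum_{a,l}(w_{al}^\top p_a)m_{al}-\ell(p),\qquad \ell\text{ affine}.
\]
The coefficients are uniquely determined by $R$, and we write $c(R)=(c_a)_a$. With $o(t)=(p_{az},p_{az}m_{al})_{a,z,l}$, a relation is $c^\top y$ plus an affine function of $o$.

Near any type, each $m_a$ is the $\phi$-moment of a distribution on a fixed finite subset of $\mathcal Y$ whose probabilities are affine in $m_a$. Indeed, an interior point of the convex hull is a strictly positive mixture of finitely many affinely spanning points $\phi(y)$, and the weights extend affinely. Given any law for $T$ near that type, take $U=T$, draw $Z$ independently, draw $A$ using $p$, and draw the $Y(a)$ independently from these distributions. Then Assumption~\ref{ass:iv} holds, and $\E\{o(T)\}$ determines the law of $(A,Y)$ given $Z$.

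A \emph{box} is an open set of types, small enough for this construction, with $C^1$ coordinates $(\eta,u)\in H\times V$ in which $h=\eta$. Here $H$ and $V$ are open balls. Every type in the domain of $h$ lies in arbitrarily small boxes. We write $S_\eta=\{\eta\}\times V$.

\begin{lemma}\label{lem:rel}
Let $\mathcal C\subseteq\R^J$ be a subspace, and suppose $h$ identifies $c^\top\E(y)$ on a box for all $c\in\mathcal C$. Let $\mathcal R$ be the space of relations that vanish on $S_\eta$ and have $c(R)\in\mathcal C$, and let $\mathcal O=\{R\in\mathcal R:c(R)=0\}$. For a dense set of $\eta\in H$,
\begin{enumerate}
\item[(i)] $c(\mathcal R)=\mathcal C$;
\item[(ii)] at every $t\in S_\eta$, the linear map $R\mapsto dR(t)$ on $\mathcal R$ has rank at most $\dim\mathcal O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=(1,o,y)$ and $\widehat f=(f,\partial_\eta f)$. In a given open subset of $H$, choose $\eta$ to maximize the dimension of the span of $\{\widehat f(\eta,u):u\in V\}$. Choose $u_1,\dots,u_n$ so that the $\widehat f(\eta,u_i)$ form a basis of this span. By maximality, they remain a basis for all nearby $\eta$. For such $\eta$, and positive weights $\alpha_i$ summing to one, put
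\[
M(\eta,\alpha)=\sum_i\alpha_i\,o(\eta,u_i),\qquad M_c(\eta,\alpha)=\sum_i\alpha_i\,c^\top y(\eta,u_i).
\]
Identification implies that $M_c$ is constant on the level sets of $M$ for $c\in\mathcal C$.

Fix $(\eta,\alpha)$ at which $dM$ has maximal, hence locally constant, rank, and write $t_i=(\eta,u_i)$. By the constant rank theorem, $\ker dM\subseteq\ker dM_c$ there. So $dM_c=\Lambda\,dM$ for some row vector $\Lambda$. The derivatives in $\alpha$ show that $c^\top y-\Lambda o$ takes one value at all the $t_i$. Subtracting that value gives a relation $R_c$ vanishing at the $t_i$. It then vanishes on $S_\eta$, because the $f(t_i)$ span the values of $f$ there. This proves (i).

The derivatives in $\eta$ show that $R_c$ is in the kernel of
\[
D_\alpha:\mathcal R\to\R^r,\qquad D_\alpha R=\sum_i\alpha_i\,\partial_\eta R(t_i).
\]
Hence $\operatorname{rank}D_\alpha\le\dim\mathcal R-\dim\mathcal C=\dim\mathcal O$. This holds for all nearby $\alpha$ with the same $\eta$. The minors of $D_\alpha$ are polynomials in $\alpha$, so it holds for every real $\alpha$ summing to one. For any $t\in S_\eta$, we can write $\widehat f(t)=\sum_i\alpha_i\widehat f(t_i)$ with such an $\alpha$, and then $\partial_\eta R(t)=D_\alpha R$. Since $\partial_uR(t)=0$, (ii) follows.
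\end{proof}

\begin{lemma}\label{lem:geo}
Let $S$ be a nonempty $C^1$ submanifold of $\mathcal P\times\R^{JL}$ of codimension $r$. Let $\mathcal R$ be a space of relations vanishing on $S$ with $c(\mathcal R)=\{c:\sum_ac_a=0\}$. Then $r\ge J-1$. If $r=J-1$ and property (ii) holds on $S$, then a nonempty open subset of $S$ lies in a set of form \eqref{eq:T} or \eqref{eq:O}, with $K\ge J$ in the latter case.
\end{lemma}

\begin{proof}
Shrink $S$ so that its projection to $\mathcal P$ has constant rank and its image $B$ is a submanifold, of codimension $r_1$ say. The fibers have codimension $r_2=r-r_1$ in $\R^{JL}$.

Regard the coefficient of $m_{al}$ in a relation as an element $x_{al}(p_a)$ of the dual space $\mathcal R^*$, and likewise $\ell(p)$. These are affine maps, and
\begin{equation}\label{eq:dual}
\sum_{a,l}m_{al}\,x_{al}(p_a)=\ell(p)\quad\text{on }S.
\end{equation}
Each fiber lies in the solution set of this linear system in $m$. Therefore
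\begin{equation}\label{eq:rank}
\dim\operatorname{span}\big(\{x_{al}(p_a)\}_{a,l}\cup\{\ell(p)\}\big)\le r_2\quad\text{for }p\in B.
\end{equation}
Write $x_a=x_{a1}$, $e_a=x_a(0)$ and $\mathcal E=\operatorname{span}\{e_a\}$. Since $e_a(R)=c_a(R)$, any $J-1$ of the $e_a$ are independent, and $\mathcal O$ is the annihilator of $\mathcal E$. Also $x_{al}(0)=0$ for $l>1$.

\medskip\noindent\emph{The bound on $r$.}
Call a set $I$ of treatment levels \emph{free} at a point of $B$ if the projection of $B$ to the blocks $(p_a)_{a\in I}$ is a submersion there. A free set has at most $J-1$ elements. So the polynomial map $\bigwedge_{a\in I}x_a(p_a)$ is nonzero at the origin, and hence at some point of $B$. By \eqref{eq:rank},
\begin{equation}\label{eq:free}
|I|\le r_2\quad\text{for every free set }I.
\end{equation}
Suppose $I$ is free at $p^*$ and $b_0\notin I$. Use $(p_a)_{a\ne b_0}$ as coordinates on $\mathcal P$. We can discard $r_1$ scalar coordinates, none in the blocks of $I$, so that the rest are coordinates on the tangent space of $B$ at $p^*$. The blocks that lose no coordinate form a free set. Starting from $I=\emptyset$, this gives a free set of size at least $J-1-r_1$. Hence $r\ge J-1$.

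From now on $r=J-1$, and $I$ is a free set of size $r_2$ at $p^*$. There is a point $t^*\in S$ at which $R\mapsto\partial_mR(t^*)$ has rank $r_2$, namely any point where $\bigwedge_{a\in I}x_a\ne0$.

\medskip\noindent\emph{Case 1: $r_1\ge1$.}
We first show that all the $x_{al}$ take values in $\mathcal E$. There are $r_1+1\geq2$ levels outside $I$. Fix one of them, $b$, and apply the discarding argument with $b_0$ equal to another. By \eqref{eq:free}, each of the $r_1$ blocks outside $I\cup\{b_0\}$ loses a coordinate, so each loses exactly one. Thus the projection of $B$ to the blocks $I\cup\{b\}$ has corank at most one near $p^*$, and exactly one by \eqref{eq:free}. After shrinking $B$ around $p^*$, its image is a $C^1$ hypersurface. By \eqref{eq:rank}, the map
\[
\Omega_b=\bigwedge_{a\in I\cup\{b\}}x_a(p_a)
\]
vanishes on this hypersurface. However $\Omega_b(0)\ne0$, because $|I|+1\le J-1$. Write $\Omega_b=Q_b\Omega_b'$, where $Q_b$ is the greatest common divisor of the coordinates of $\Omega_b$. By \eqref{eq:gcd}, $Q_b$ vanishes on $B$.

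Suppose $Q_b$ involves the block $p_a$. Since $\Omega_b$ has degree at most one in each block, $\Omega_b'$ does not involve $p_a$. Setting the other blocks to zero shows that
\[
x_a(p_a)\wedge\bigwedge_{a'\in (I\cup\{b\})\setminus\{a\}}e_{a'}
\]
is a multiple of $\Omega_b(0)$. So $x_a(p_a)\in\mathcal E$ for all $p_a\in\R^K$.

We claim that every block is involved in some $Q_b$. For $b\notin I$, the polynomial $Q_b$ involves $p_b$, because $I$ is free. Suppose some $a\in I$ were involved in none, and use all blocks other than $p_a$ as coordinates on $\mathcal P$. Each gradient $\nabla_{p_b}Q_b$ is a nonzero polynomial map of the blocks in $I\setminus\{a\}$. As $I$ is free, these gradients are all nonzero at some point of $B$. Among the $Q$'s only $Q_b$ involves $p_b$, so the $r_1+1$ differentials $dQ_b$ are independent at that point. This contradicts $\operatorname{codim}B=r_1$, and proves the claim.

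Hence each $x_a$ takes values in $\mathcal E$. The argument used only \eqref{eq:rank} and the fact that $x_a$ is affine with $x_a(0)=e_a$. It therefore applies equally to the maps $x_a+x_{al}$ for any $l>1$, so all the $x_{al}$ take values in $\mathcal E$.

It follows that each relation in $\mathcal O$ is an affine function of $p$ alone. It vanishes on $S$, so it has a nonzero differential unless it is zero. Thus $R\mapsto dR(t^*)$ is injective on $\mathcal O$, while its component $R\mapsto\partial_mR(t^*)$ vanishes on $\mathcal O$ and has rank $r_2$. Its rank is then at least $\dim\mathcal O+r_2$, and (ii) forces $r_2=0$.

Now \eqref{eq:rank} gives $x_a(p_a)=0$ on $B$. Take $R\in\mathcal R$ with all $c_a\neq0$. Then $w_{a1}^\top p_a=-c_a$ on $B$, and in particular $w_{a1}\neq0$. These $J$ equations have dependent differentials on $\mathcal P$, because $B$ has codimension $J-1$. So there are $\sigma_a$, not all zero, such that $\sum_a\sigma_aw_{a1}^\top\dot p_a=0$ whenever $\sum_a\dot p_a=0$. This means that $\sigma_aw_{a1}$ is the same vector $w$ for all $a$. Then $w\ne0$, every $\sigma_a\neq0$, and \eqref{eq:T} holds with $d_a=-\sigma_ac_a$.

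\medskip\noindent\emph{Case 2: $r_1=0$.}
Now $B$ is open, so the polynomial condition \eqref{eq:rank} holds on all of $\mathcal P$, with $r_2=J-1$. Also, every nonzero element of $\mathcal R$ involves $m$. Property (ii) at $t^*$ gives $\dim\mathcal O\ge J-1$. Let a bar denote restriction of a functional to $\mathcal O$. Then $\bar x_{al}(p_a)=W_{al}p_a$ for linear maps $W_{al}:\R^K\to\mathcal O^*$, and we write $W_a=W_{a1}$.

Fix a level $b$ and use $(p_a)_{a\ne b}$ as coordinates. Near the origin, the $x_a(p_a)$ with $a\ne b$ are independent. So if $F$ is $\ell$ or any of the $x_{al}$, then \eqref{eq:rank} gives
\[
F(p)=\sum_{a\ne b}\beta_a(p)\,x_a(p_a)
\]
near the origin, with smooth coefficients $\beta_a$. Restricting to $\mathcal O$,
\begin{equation}\label{eq:key}
\bar F(p)-\sum_{a\ne b}\beta_a(0)W_ap_a=\sum_{a\ne b}\{\beta_a(p)-\beta_a(0)\}W_ap_a .
\end{equation}
The left side is affine and the right side is $O(\|p\|^2)$, so both vanish.

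We use the left side first. For $F=x_{al}$ with $l>1$ and $a\ne b$, we have $F(0)=0$, so $\beta(0)=0$ and $W_{al}=0$. Since $b$ is arbitrary, $W_{al}=0$ for all $a$ and all $l>1$. For $F=x_b$, substituting $p_b=\one-\sum_{a\ne b}p_a$ gives
\begin{equation}\label{eq:W}
W_b\one=0,\qquad W_b=-\beta_a(0)W_a\quad(a\ne b).
\end{equation}
The ranges of the $W_a$ together span $\mathcal O^*$, because every nonzero element of $\mathcal O$ involves $m$. So some $W_b$ is nonzero, and by \eqref{eq:W} all the $W_a$ are nonzero multiples of it. Each therefore has rank $\dim\mathcal O\geq J-1$. As $W_b\one=0$, we get $K\ge J$.

Consequently, for any $b$, the $J-1$ vectors $W_ap_a$ with $a\ne b$ are independent for a dense set of $p$. The right side of \eqref{eq:key} then shows that the $\beta_a$ are constant. In particular $x_{al}=0$ for $l>1$. Taking $b=0$, we obtain the affine identities
\[
x_0=-\sum_{a\ge1}\theta_ax_a,\qquad \ell=\sum_{a\ge1}\kappa_ax_a\qquad\text{on }\mathcal P,
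\]
where $\theta_a\ne0$ by \eqref{eq:W}. Equation \eqref{eq:dual} becomes $\sum_{a\ge1}(y_a-\theta_ay_0-\kappa_a)x_a(p_a)=0$. So \eqref{eq:O} holds on the nonempty open subset of $S$ where $x_1,\dots,x_{J-1}$ are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
Take any box in $\mathcal N$, and let $\eta$ be in the dense set of Lemma~\ref{lem:rel}, with $\mathcal C$ the space of contrasts. Lemma~\ref{lem:geo} gives (a).

For (b), let $\Sigma$ be the common zero set of $\mathcal R$. By the first assertion of Lemma~\ref{lem:geo}, $\Sigma$ has codimension at least $J-1$. So the affine sets of codimension $J-1$ in $\Sigma$ are irreducible components, and there are finitely many. Apply Lemma~\ref{lem:geo} to each open subset of $S_\eta$. Near a dense set of its points, $S_\eta$ coincides with a set of form \eqref{eq:T} or \eqref{eq:O}, and any such set lies in $\Sigma$. The tangent space of $S_\eta$ is continuous and takes finitely many values on a dense set. As $S_\eta$ is connected, the tangent space is constant, and $S_\eta$ lies in a single set of form \eqref{eq:T} or \eqref{eq:O}.

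We now pass to all $\eta$. The tangent spaces just found belong to two compact, disjoint families of subspaces,
\[
\{w^\top\dot p_a=0\text{ for all }a\}\quad(w\ne0),\qquad\qquad\{\dot y\in\R v\}\quad(v\ne0).
\]
By continuity, every $S_\eta$ has a constant tangent space in one of these families, and the family is the same throughout the connected set $H$. The conditions that all $d_a\neq0$, or that all $v_a\ne0$, are open in $\eta$ and hold on a dense set. Finally, $S_\eta$ is closed in the box and open in its affine hull. It therefore coincides with that hull in any convex open subset of the box that it meets. This proves (b).

For (c), consider form \eqref{eq:T} on a convex product neighborhood. Then $h$ depends only on $p$, and $h(\E p)=h(T)$. So \eqref{eq:obs} identifies the level set, and
\[
\E(y_a)=d_a^{-1}\sum_zw_z\,\E\{Y1(A=a)\mid Z=z\}.
\]

Next consider form \eqref{eq:O}, and set $\kappa_0=0$ and $\theta_0=1$. The coefficients are $C^1$ functions of $\eta$, being determined by two points of $S_\eta$ with distinct $y_0$. Let $g_a(\eta,y)=\{y_a-\kappa_a(\eta)\}/\theta_a(\eta)$. The functions
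\[
G_z(\eta)=\E\Big\{\frac{Y-\kappa_A(\eta)}{\theta_A(\eta)}\,\Big|\,Z=z\Big\}=\E\sum_ap_{az}\,g_a(\eta,y)
\]
are observable, and they all equal $\E(y_0)$ at the true $\eta$. Since $\E(y_a)=\kappa_a+\theta_a\E(y_0)$, it suffices to show that $\eta\mapsto(G_z-G_0)_z$ is injective.

Take first the population concentrated at $t$. If the derivative at $h(t)$ vanishes in a direction $\dot\eta$, then $\sum_a\dot g_ap_a$ is a multiple of $\one=\sum_ap_a$. By independence of the $p_a$, every $\dot g_a$ equals $\dot g_0=0$. Differentiating the identity $g_a(h,y)=y_0$ gives $\partial_\eta g_a\,dh=dy_0-dy_a/\theta_a$. These $J-1$ forms, for $a\geq1$, are independent, so $\partial_\eta g$ is injective and $\dot\eta=0$. Thus the derivative is injective. For all populations supported near $t$, and all $\eta$ in a small ball around $h(t)$, the derivative is uniformly close to this injective linear map. So the map is injective on that ball.
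\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:att}]
Identifying the ATT is the same as identifying $\E(y_0)$. Apply Lemma~\ref{lem:rel} with $\mathcal C$ spanned by $(1,0)$, and take $R\in\mathcal R$ with $c(R)=(1,0)$. If $\mathcal O=\{0\}$, then (ii) gives $\partial R/\partial y_0=1+w_{01}^\top p_0=0$ on $S_\eta$, which is \eqref{eq:T0}.

Otherwise take a nonzero $R'\in\mathcal O$. By \eqref{eq:gcd}, the greatest common divisor $Q$ of $R$ and $R'$ vanishes on $S_\eta$. Both relations have degree at most one in $p$ and at most one in $m$, and they are not proportional. So $Q$ cannot involve both $p$ and $m$. Hence $R=Q_1(p)Q_2(m)$ with affine factors, one of which is $Q$. At $p_0=0$, the coefficient of $m_{0l}$ in $R$ is $1$ for $l=1$ and $0$ for $l>1$. So $Q_1\ne0$ at $p_0=0$, and $Q_2$ involves $y_0$ but no other coordinate of $m_0$. Thus $\{Q=0\}$ has form \eqref{eq:T0} or \eqref{eq:O0}. The passage from a dense set of $\eta$ to a dense open set is as in Theorem~\ref{thm:ate}. The two compact families now consist of the hyperplanes whose normals involve only $p$, or only $(y_0,m_1)$.

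Conversely, form \eqref{eq:T0} identifies $\E(y_0)$ just as form \eqref{eq:T} does. For form \eqref{eq:O0}, relabel the instrument so that $q_0\ne q_1$ at $t$, and take a convex product neighborhood on which $\widetilde\delta$ has one sign. There $h$ depends only on $m$. Since $\widetilde\delta=p_{11}-p_{10}=p_{00}-p_{01}$, the point $\bar m=\E(\widetilde\delta m)/\E(\widetilde\delta)$ is observable by \eqref{eq:obs}. It is a convex combination of points of the true level set, so $h(\bar m)=h(T)$. This identifies $g=\kappa+v^\top\phi$, and then $\E(y_0)=\E\{(1-A)Y+Ag(Y)\mid Z=0\}$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:wald}}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
(a) Let $g=(y_1-\bar y_1)-\theta(y_0-\bar y_0)$. Then
\[
\widetilde\tau-\Psi=(1-1/\theta)(y_1-\bar y_1)+g/\theta=(\theta-1)(y_0-\bar y_0)+g .
\]
We have $1=\widetilde\delta+q_0+(1-q_1)$ and $\E\{\widetilde\delta(\widetilde\tau-\Psi)\}=0$. Using the first expression with the weight $q_0$, and the second with the weight $1-q_1$, gives
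\[
\E(\widetilde\tau)-\Psi=(1-1/\theta)\lambda_0s_1+(\theta-1)(1-\lambda_1)s_0+\E(k_\theta g).
\]
Since $\E(\widetilde\delta g)=0$, we may replace $k_\theta$ in the last term by the mean-zero variable $k_\theta-\widetilde\delta\,\E(k_\theta)/\delta$.

(b) Under \eqref{eq:O}, the second argument of the covariance is constant. Under \eqref{eq:T} with $\theta=-d_1/d_0$, the affine functions $k_\theta$ and $1-w^\top q/d_1$ agree at $q=(0,0)$ and $q=(1,1)$, since $w^\top\one=d_0+d_1$. They therefore differ by a multiple of $\widetilde\delta$. So $k_\theta$ is proportional to $\widetilde\delta$ on the level set, and the first argument of the covariance vanishes. As in the proofs of Theorems~\ref{thm:ate} and~\ref{thm:att}, the true level set is the one through $(\lambda_0,\lambda_1)$ or $(\bar y_0,\bar y_1)$, respectively.

(c) By (b), each formula is affine in $s_0$ with slope $(\theta-1)(1-\lambda_1)$, and $\Psi$ has slope zero. Agreement on an open set thus forces equal values of $\theta$. A function of $(\lambda_0,\lambda_1)$ that equals a function of $(\bar y_0,\bar y_1)$ on an open set is locally constant.
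\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\omega=1$ for the ATE and $\omega=P[A=1\mid U]$ for the ATT. Let $\E^*$ denote expectation under the law of $U$ reweighted by $\omega$, and put $\sigma=\widetilde\delta/\omega$. This variable is bounded, and for the ATT it is a one-to-one function of $q_1/q_0$. With $\varphi=P[X'=1\mid U]$, the Wald estimand equals the target in the stratum $X'=1$ exactly when
\begin{equation}\label{eq:stable}
\E^*(\varphi\sigma\widetilde\tau)\,\E^*(\varphi)=\E^*(\varphi\sigma)\,\E^*(\varphi\widetilde\tau).
\end{equation}
The other stratum corresponds to $1-\varphi$. The equation holds if $\sigma$ or $\widetilde\tau$ is constant.

Conversely, \eqref{eq:stable} is unchanged by centering $\sigma$ and $\widetilde\tau$ under $\E^*$, so assume that they are centered. Take $\varphi=(1+uf)/2$ with $f=f(U)$ bounded and $u$ small, and compare powers of $u$. The constant term gives $\E^*(\sigma\widetilde\tau)=0$, and the linear term then gives $\E^*(f\sigma\widetilde\tau)=0$. The quadratic term now reads $\E^*(f\sigma)\,\E^*(f\widetilde\tau)=0$. This holds for all bounded $f$, and a vector space is not the union of two proper subspaces. So one factor vanishes for every $f$, and $\sigma$ or $\widetilde\tau$ is almost surely constant.
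\end{proof}

\end{document}
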